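# Markov extensions of marginals in Dempster–Shafer theory of evidence

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional independence; Marginal problem; Composition operator; Graphical model; Computational complexity

**Abstract.** The conditional independence of Jiroušek and Vejnarová is consistent with marginalisation: two overlapping marginals of a basic assignment always have a common extension with the respective independence. We ask whether the same holds for the marginals on the cliques of an undirected graph. For probability distributions and for relations it does, whatever the graph.

We prove that for basic assignments on finite frames it holds precisely when the graph is decomposable. Every other graph has a counterexample with binary variables. With ternary variables, even the pairwise Markov property may be unattainable. The independences given by a family of minimal separators can always be imposed if and only if no two of the separators cross. Finally, on each fixed non-decomposable graph, with frames of unbounded size, the set of Markov extensions can be homeomorphic to any compact polyhedron, and it is NP-hard to decide whether it is nonempty.

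## 1. Introduction

Dempster–Shafer theory offers several competing concepts of conditional independence. In his paper on local computations [8], Jiroušek works with the concept developed in [11,18], and one of his main reasons is its *consistency with marginalisation*. Two basic assignments that agree on their common variables can always be extended so that the two remaining groups of variables are independent given the common ones. An example of Studený, reported in [2], shows that the concept based on commonality functions lacks this property.

Probability theory has a stronger property. Take any undirected graph and the marginals of any distribution on its cliques. Then some distribution with the same marginals satisfies all the independences of the graph, namely the one of maximum entropy. The fitting of graphical models rests on this fact [4,6,13]. Relations have the same property, because one can take the join of the projections. Basic assignments generalise both distributions and relations, so it is natural to ask:

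*Do the clique marginals of a basic assignment always have a common extension that is Markov with respect to the graph?*

To our knowledge this question has not been considered before. Markov properties and graphical models for the present concept are discussed in [7,19], and the results of [8,11] give a positive answer for decomposable graphs. Related models on decomposable graphs go back to Chrisman [3]. Iterative fitting of prescribed marginals is studied in [9]. Lauritzen and Zwiernik [14] treat the corresponding problem for density operators, where, as in Studený's example, two marginals can already cause a failure.

We show that the answer is negative on every non-decomposable graph. This differs from the classical results of Vorob'ev [21] and of Beeri et al. [1], in which marginals agree on their overlaps but have no common extension. All our systems do have a common extension.

The rest of this section recalls the necessary notions. Section 2 presents a counterexample with four binary variables. Section 3 determines which families of minimal separators can always be respected, and Section 4 characterises decomposable graphs. Section 5 gives a criterion for the existence of a Markov extension and shows that, for large frames, the set of these extensions can be arbitrarily complicated.

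### 1.1. Notation

Let $N$ be a finite set of variables with finite nonempty frames $\mathbf X_i$, and let $\mathbf X_K=\prod_{i\in K}\mathbf X_i$. Projections of a point $x$ and of a set $A$ are denoted by $x^{\downarrow K}$ and $A^{\downarrow K}$. We abbreviate $A^{\downarrow\{1,2\}}$ to $A^{\downarrow12}$, and so on. The *join* of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is

$$A\bowtie B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

If $A^{\downarrow K\cap L}=B^{\downarrow K\cap L}$, the projections of $A\bowtie B$ to $K$ and $L$ are $A$ and $B$.

A *basic assignment* $m$ on $\mathbf X_N$ is a probability distribution on the nonempty subsets of $\mathbf X_N$. Sets of positive mass are its *focal elements*. We write $R$ for a random set with distribution $m$. The *marginal* $m^{\downarrow K}$ is the distribution of $R^{\downarrow K}$.

### 1.2. Independence and composition

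**Definition 1** (Conditional independence). Let $K,L,M\subseteq N$ be disjoint, with $K,L\neq\emptyset$. We write $K\perp\!\!\!\perp L\mid M\ [m]$ if

- **(I1)** every focal element $A$ satisfies $A^{\downarrow K\cup L\cup M}=A^{\downarrow K\cup M}\bowtie A^{\downarrow L\cup M}$, and
- **(I2)** $R^{\downarrow K\cup M}$ and $R^{\downarrow L\cup M}$ are stochastically independent given $R^{\downarrow M}$.

This is Definition 3 of [8] in the language of random sets. It satisfies the semigraphoid axioms [11,18]. A triple $(K,L,M)$ is *saturated* if $K\cup L\cup M=N$. For a saturated independence, (I1) and (I2) give the following *exchange rule*:

$$A,B\text{ focal and }A^{\downarrow M}=B^{\downarrow M}\quad\Longrightarrow\quad A^{\downarrow K\cup M}\bowtie B^{\downarrow L\cup M}\text{ is focal.}\tag{1}$$

We need the operator of composition [12] only for assignments $m_1$ on $\mathbf X_K$ and $m_2$ on $\mathbf X_L$ with equal marginals on $K\cap L$. In this case

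$$(m_1\triangleright m_2)(A)=\frac{m_1(A^{\downarrow K})\,m_2(A^{\downarrow L})}{m_2^{\downarrow K\cap L}(A^{\downarrow K\cap L})}$$

if $A=A^{\downarrow K}\bowtie A^{\downarrow L}$ and the denominator is positive. All other sets get mass zero.

### 1.3. Markov extensions

Let $G$ be an undirected graph on $N$. Its *cliques* are its maximal complete sets. A *separation* is a triple $(K,L,M)$ as in Definition 1 such that every path from $K$ to $L$ meets $M$. A nonempty set $A\subseteq\mathbf X_N$ is a *$G$-join* if it is the join of its projections to the cliques. A $G$-join satisfies the equality in (I1) for every separation of $G$.

**Definition 2** (Markov extension). A basic assignment $m$ is *Markov* for $G$ if $K\perp\!\!\!\perp L\mid M\ [m]$ for every separation. It is *pairwise Markov* if $i\perp\!\!\!\perp j\mid N\setminus\{i,j\}\ [m]$ for all distinct nonadjacent $i,j$.

A system $(m_C)$ of basic assignments, indexed by the cliques of $G$, is *consistent* if it has a *common extension*, that is, an assignment $m$ with $m^{\downarrow C}=m_C$ for all $C$. A common extension that is Markov for $G$ is a *Markov extension*.

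A graph is *decomposable* if it has no chordless cycle, by which we always mean one of length at least four. Equivalently, its cliques can be ordered so as to have the running intersection property (RIP).

The next assertion is known; see [8, Propositions 3, 4, 6, 7 and Remarks 6, 7]. The last of these remarks is formulated for single nodes. For sets of nodes, the usual derivation needs only the semigraphoid axioms [20].

**Proposition 1** (Decomposable models). *Let $H$ be a decomposable graph on $N$ with cliques $C_1,\dots,C_r$ in a RIP order, and let $m$ be any basic assignment on $\mathbf X_N$. Then*

$$m_H=(\cdots(m^{\downarrow C_1}\triangleright m^{\downarrow C_2})\triangleright\cdots)\triangleright m^{\downarrow C_r}$$

*is the unique Markov extension of the system $(m^{\downarrow C_k})$. Its focal elements are $H$-joins.*

## 2. The four-cycle

Consider the graph with edges $12,23,34,14$. An assignment is Markov for it if and only if

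$$1\perp\!\!\!\perp3\mid\{2,4\}\qquad\text{and}\qquad2\perp\!\!\!\perp4\mid\{1,3\}.$$

Let all four frames be $\{0,1\}$, and write points as words $x_1x_2x_3x_4$. On the four edges define the relations

$$\begin{aligned}U_0&=\{x_2=x_1\},&U_1&=\{x_2\le x_1\},&W&=\{x_2\le x_3\},\\ V_0&=\{x_3=x_4\},&V_1&=\{x_3\le x_4\},&Z&=\{x_1\le x_4\}.\end{aligned}$$

A set $A\subseteq\{0,1\}^4$ has *type* $(a,b)$ if its edge projections are $U_a,W,V_b,Z$. It is *typed* if it has some type. Only the six points of Table 1 can belong to a typed set.

**Table 1.** The six points and their projections.

| Point | 12 | 23 | 34 | 14 | 13 | 24 |
|---|---|---|---|---|---|---|
| 0000 | 00 | 00 | 00 | 00 | 00 | 00 |
| 1111 | 11 | 11 | 11 | 11 | 11 | 11 |
| 0011 | 00 | 01 | 11 | 01 | 01 | 01 |
| 1011 | 10 | 01 | 11 | 11 | 11 | 01 |
| 0001 | 00 | 00 | 01 | 01 | 00 | 01 |
| 1001 | 10 | 00 | 01 | 11 | 10 | 01 |

Put $T_{ab}=U_a\bowtie W\bowtie V_b\bowtie Z$. Then

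$$T_{00}=\{0000,1111,0011\},\qquad T_{10}=T_{00}\cup\{1011\},\qquad T_{01}=T_{00}\cup\{0001\},$$

and $T_{11}$ consists of all six points. Each $T_{ab}$ has type $(a,b)$, and

$$T_{ab}^{\downarrow13}=\begin{cases}\{00,01,11\}&\text{if }ab=0,\\ \{00,01,10,11\}&\text{if }ab=1.\end{cases}\tag{2}$$

**Proposition 2** (Rigidity). *Let $A$ have type $(a,b)$. Then:*

1. *$A^{\downarrow24}=\{00,01,11\}$, and $A^{\downarrow234}$ depends only on $b$;*
2. *if $ab=0$, then $A=T_{ab}$;*
3. *if $ab=1$ and $A=A^{\downarrow124}\bowtie A^{\downarrow234}$, then $A=T_{11}$.*

**Proof.** We have $A\subseteq T_{ab}$, and every pair in the four edge relations is the projection of a point of $A$. By Table 1, the pair $x_1x_4=00$ forces $0000\in A$, and $x_2x_3=11$ forces $1111\in A$. The pair $x_2x_3=01$ forces $0011$ or $1011$, and $x_1x_4=01$ forces $0011$ or $0001$.

Hence $A^{\downarrow234}$ contains $000$, $111$ and $011$. Its only other possible element is $001$, which is present exactly when $b=1$. This proves 1.

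If $ab=0$, one of $1011$ and $0001$ lies outside $T_{ab}$, so $0011\in A$. For type $(1,0)$ the pair $x_1x_2=10$ forces $1011$, and for type $(0,1)$ the pair $x_3x_4=01$ forces $0001$. This proves 2.

If $ab=1$, consider the points of $A$ with $x_2x_4=01$. Both values of $x_1$ occur among them, because of the pairs $x_1x_2=10$ and $x_1x_4=01$. Both values of $x_3$ occur, because of $x_3x_4=01$ and $x_2x_3=01$. The assumed equality then gives all four combinations, which proves 3. $\square$

**Proposition 3** (Obstruction). *Let $\mathcal F$ be a family of typed sets such that, for all $A,B\in\mathcal F$:*

1. *$A=A^{\downarrow124}\bowtie A^{\downarrow234}$;*
2. *if $A^{\downarrow24}=B^{\downarrow24}$, then $A^{\downarrow124}\bowtie B^{\downarrow234}\in\mathcal F$;*
3. *if $A^{\downarrow13}=B^{\downarrow13}$, then $A^{\downarrow123}\bowtie B^{\downarrow134}\in\mathcal F$.*

*Then at least one of the indices $a,b$ is constant on $\mathcal F$.*

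**Proof.** Suppose that neither is. By Proposition 2, condition 2 applies to any two members of $\mathcal F$. It produces a set with the first index of $A$ and the second index of $B$. Thus all four types occur, and $T_{10},T_{01}\in\mathcal F$.

By (2) and condition 3, the set $T_{10}^{\downarrow123}\bowtie T_{01}^{\downarrow134}$ belongs to $\mathcal F$. It has type $(1,1)$, so it equals $T_{11}$ by condition 1 and Proposition 2. But its projection to $\{1,3\}$ is $\{00,01,11\}$, contrary to (2). $\square$

**Proposition 4** (A system without a Markov extension). *For $0<\alpha,\beta<1$, the system*

$$\begin{aligned}m_{12}(U_0)&=\alpha,&m_{12}(U_1)&=1-\alpha,&m_{23}(W)&=1,\\ m_{34}(V_0)&=\beta,&m_{34}(V_1)&=1-\beta,&m_{14}(Z)&=1\end{aligned}$$

*is consistent and has no Markov extension. If $\alpha=\beta=\frac12$, every Markov assignment on $\{0,1\}^4$ has an edge marginal at total variation distance at least $\frac18$ from the prescribed one.*

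**Proof.** A common extension is given by $m^\circ(T_{ab})=m_{12}(U_a)\,m_{34}(V_b)$.

Let $m$ be Markov. By (I1) and (1), its typed focal elements satisfy the conditions of Proposition 3, so some value of $a$ or of $b$ does not occur among them. In a common extension, all focal elements are typed and all values occur. Hence $m$ is not a common extension.

Now let $\alpha=\beta=\frac12$, and let $\delta$ be the largest of the four distances. Suppose that the value $a$ of the first index is missing; the other case is symmetric. Whenever $R^{\downarrow12}=U_a$, one of the other three edge projections of $R$ is not a focal element of the prescribed marginal. Therefore $\frac12-\delta\le m^{\downarrow12}(U_a)\le3\delta$. $\square$

**Remark 1.** Either of the equalities $U_0,V_0$ entails $x_1\le x_3$. The projection $R^{\downarrow13}$ thus reveals whether at least one of them holds, and conditioning on it makes two independent pieces of evidence dependent. The projection $R^{\downarrow24}$ reveals nothing, so the other separation requires these pieces to be independent.

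The failure does not depend on zero masses. Mix $m^\circ$, for $\alpha=\beta=\frac12$, with the uniform assignment on all 255 nonempty sets, giving the latter a positive weight below $\frac18$. The marginals of this strictly positive assignment still have no Markov extension.

**Remark 2.** The assignment $m^\circ$ factorises over the cliques: $m^\circ(A)=\prod_Cm_C(A^{\downarrow C})$ if $A$ is a $G$-join, and $m^\circ(A)=0$ otherwise. So the Factorisation lemma [8, Proposition 3] does not extend to general graphs, even in the direction from factorisation to independence. In probability theory only the opposite direction can fail [15].

**Remark 3.** The assignment $m^\circ$ is also the Dempster combination, without conflict, of its four edge marginals. It therefore satisfies both independences in Shenoy's sense [17]; see [10] for a comparison of the two kinds of factorisation. Here the two concepts exchange the roles they have in Studený's example.

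## 3. Separators

### 3.1. Transfer to other graphs

Suppose that $G$ has a chordless cycle, divided into four consecutive nonempty arcs $N_1,\dots,N_4$. Given frames $\mathbf Y_1,\dots,\mathbf Y_4$, give the nodes of $N_k$ the frame $\mathbf Y_k$. Let $\lambda(y)\in\mathbf X_N$ be the point with value $y_k$ at every node of $N_k$ and a fixed value at every node off the cycle. For an assignment $\nu$ on $\mathbf Y_1\times\dots\times\mathbf Y_4$, let $\lambda\nu$ give mass $\nu(A)$ to $\lambda(A)$.

Take a consistent system on the four-cycle, with a common extension $\nu_0$. The *transferred system* consists of the clique marginals of $\lambda\nu_0$.

**Proposition 5** (Transfer).

1. *The map $\nu\mapsto\lambda\nu$ is a bijection between the common extensions of the two systems.*
2. *For a separation $(K,L,M)$ of $G$, let $M'$ index the arcs that meet $M$. Let $K'$ and $L'$ index the remaining arcs that meet $K$ and $L$, respectively. If $K'$ or $L'$ is empty, then $K\perp\!\!\!\perp L\mid M\ [\lambda\nu]$. Otherwise $(K',L',M')$ is a separation of the four-cycle, and this independence is equivalent to $K'\perp\!\!\!\perp L'\mid M'\ [\nu]$.*
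3. *The assignment $\lambda\nu$ is Markov for $G$ if and only if $\nu$ is Markov for the four-cycle.*

**Proof.** A clique meets the cycle in at most two nodes, which are then consecutive. So the clique marginals of $\lambda\nu$ are determined by the edge marginals of $\nu$.

Conversely, take a common extension of the transferred system. The marginals of the nodes off the cycle and of the edges inside the arcs force its focal elements into the range of $\lambda$. It therefore equals $\lambda\nu$ for a unique $\nu$. The four edges between the arcs show that $\nu$ has the required marginals. This proves 1.

An arc that avoids $M$ is connected in $G-M$, and so is the union of two consecutive such arcs. Hence $K'$ and $L'$ are disjoint and separated by $M'$. For any set of nodes, the projection of $\lambda(y)$ to it and the coordinates of $y$ on the arcs it meets determine each other. Conditions (I1) and (I2) thus translate into the same conditions for $(K',L',M')$, and these are trivial if $K'$ or $L'$ is empty. This proves 2.

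Statement 3 follows, because both separations of the four-cycle arise in 2: take $(K,L)=(N_1,N_3)$ or $(N_2,N_4)$, with all other nodes in $M$. $\square$

The same use of the projections shows that $\lambda$ maps joins for the four-cycle to $G$-joins.

### 3.2. Independences that can be imposed together

Condition (I1) can always be met for all separations, together with (I2) for the separations of any one triangulation.

**Proposition 6** (Triangulated extension). *Let $H$ be a decomposable graph on $N$ containing $G$. Every consistent system on $G$ has a common extension that is Markov for $H$ and whose focal elements are all $G$-joins.*

**Proof.** The common extensions form a nonempty polytope. Choose $m$ in it to maximise

$$\Phi(m)=\sum_Am(A)\sum_D|A^{\downarrow D}|,$$

where $D$ runs over the cliques of $H$. Each clique of $G$ lies in some $D$. So, by Proposition 1, $m_H$ is also a maximiser.

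Let $\bar A\supseteq A$ be the join of the projections of $A$ to the cliques of $G$. It has the same projections to these cliques as $A$. Moving the mass of each focal element $A$ of $m_H$ to $\bar A$ therefore gives another common extension. By maximality, $\bar A^{\downarrow D}=A^{\downarrow D}$ for all $D$. Since $A$ is an $H$-join, it follows that $\bar A\subseteq A$. $\square$

A set $S$ is a *minimal separator* if $G-S$ has two components in each of which every node of $S$ has a neighbour. A separator $S'$ *crosses* $S$ if two nodes of $S\setminus S'$ lie in different components of $G-S'$. We call $m$ *Markov at $S$* if $K\perp\!\!\!\perp L\mid S\ [m]$ for every separation $(K,L,S)$. The connection between non-crossing separators and triangulations used below is due to Parra and Scheffler [16].

**Proposition 7** (Crossing separators). *For a family $\mathcal S$ of minimal separators of $G$, the following are equivalent:*

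1. *no member of $\mathcal S$ crosses another;*
2. *every consistent system on $G$ has a common extension that is Markov at all members of $\mathcal S$;*
3. *statement 2 holds for binary frames.*

**Proof.** Assume 1. Define a graph $H\supseteq G$ by joining two nodes unless some member of $\mathcal S$ separates them in $G$. For $S\in\mathcal S$, the graphs $G-S$ and $H-S$ have the same components.

Suppose that $H$ has a chordless cycle, and take two nonadjacent nodes on it. Some $S\in\mathcal S$ separates them, so $S$ contains an inner node of each of the two arcs between them. These two inner nodes are nonadjacent in $H$. Hence some $S'\in\mathcal S$ separates them and thus crosses $S$, a contradiction. So $H$ is decomposable, and Proposition 6 gives 2. Clearly 2 implies 3.

Suppose now that $S,S'\in\mathcal S$ and that $S'$ separates $s,s'\in S$. Take the two components of $G-S$ from the definition of a minimal separator. Through each of them choose a shortest path from $s$ to $s'$. As $s$ and $s'$ are nonadjacent, the two paths form a chordless cycle. Put $N_1=\{s\}$ and $N_3=\{s'\}$, and let $N_2,N_4$ be the interiors of the paths.

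Transfer the system of Proposition 4 to this cycle, and let $\lambda\nu$ be a common extension that is Markov at $S$ and $S'$. The set $S$ meets exactly the arcs $N_1,N_3$ and separates $N_2$ from $N_4$. The set $S'$ meets exactly $N_2,N_4$ and separates $N_1$ from $N_3$. By Proposition 5, $\nu$ is Markov, which contradicts Proposition 4. Thus 3 implies 1. $\square$

## 4. Decomposable graphs

Copying a variable along an arc makes the pairwise statements about its copies trivial. The pairwise Markov property therefore needs another construction. We let the place where the copies of one variable end and those of the next begin be random.

**Proposition 8** (Characterisation of decomposability). *For a graph $G$, the following are equivalent:*

1. *$G$ is decomposable;*
2. *every consistent system on $G$ has a Markov extension;*
3. *every consistent system on $G$ with binary frames has a Markov extension;*
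4. *every consistent system on $G$ with ternary frames has a pairwise Markov common extension.*

**Proof.** By Proposition 1, statement 1 implies 2, which in turn implies 3 and 4. By Propositions 4 and 5, statement 3 implies 1. It remains to show that 4 fails when $G$ has a chordless cycle.

Let the nodes of the cycle be $p,q,v_0,\dots,v_r$ in this order, where $r\ge1$, and let all frames be $\{0,1,2\}$. For a *position* $c\in\{1,\dots,r\}$ and $y\in\{0,1\}^4$, define $x=\lambda_c(y)$ by

$$x_p=y_1,\qquad x_q=y_2,\qquad x_{v_t}=\begin{cases}y_3&\text{if }t<c,\\ 2y_4&\text{if }t\ge c,\end{cases}$$

with value $0$ off the cycle. Take the clique marginals of the assignment that is uniform on the $4r$ sets $\lambda_c(T_{ab})$. Suppose that $m$ is a pairwise Markov common extension. We reach a contradiction in three steps.

**A.** *Every focal element of $m$ has the form $\lambda_c(A)$ with $A$ typed.*

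On each node and each edge, a focal element has the same projection as one of the sets $\lambda_c(T_{ab})$. So its points are $0$ off the cycle. Its projection to $v_t$ is $\{0,1\}$ or $\{0,2\}$. The former holds for $t=0$ and the latter for $t=r$, and the latter is never followed by the former.

Let $c$ be the first index with projection $\{0,2\}$. On each edge $v_{t-1}v_t$ with $t\ne c$, the projection forces the two coordinates to be equal. Thus the focal element is $\lambda_c(A)$ for some $A$. The edges $pq$, $qv_0$, $v_{c-1}v_c$ and $pv_r$ show that $A$ is typed.

Let $\mathcal F_c$ be the family of those $A$ for which $\lambda_c(A)$ is focal. By the marginal on $v_{c-1}v_c$, both values of $b$ occur in every $\mathcal F_c$. By the marginal on $pq$, both values of $a$ occur in the union of these families.

**B.** *All the families $\mathcal F_c$ coincide.*

Let $1\le c<r$, let $\{d,e\}=\{c,c+1\}$, and let $A\in\mathcal F_d$. Choose $B\in\mathcal F_e$ with the same index $b$. By Proposition 2, $A^{\downarrow234}=B^{\downarrow234}$. The maps $\lambda_d$ and $\lambda_e$ differ only at $v_c$. Hence $\lambda_d(A)$ and $\lambda_e(B)$ have the same projection to $N\setminus\{p,v_c\}$.

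The nodes $p$ and $v_c$ are nonadjacent. By (1), some focal element projects like $\lambda_d(A)$ to $N\setminus\{v_c\}$ and like $\lambda_e(B)$ to $N\setminus\{p\}$. The first projection includes $p,q,v_0,v_r$, so the typed set is $A$. The second shows that the position is $e$. Thus $A\in\mathcal F_e$.

**C.** *The common family satisfies the conditions of Proposition 3.*

At position $1$, only $p$ carries $y_1$ and only $v_0$ carries $y_3$. So (I1) and (1) for the nonadjacent nodes $p,v_0$ give conditions 1 and 2. At position $r$, only $q$ carries $y_2$ and only $v_r$ carries $y_4$. So (1) for the nonadjacent nodes $q,v_r$ gives condition 3.

By step A neither index is constant on this family, which contradicts Proposition 3. $\square$

**Remark 4.** Take any list of saturated independence statements, and join two variables unless some statement puts them on opposite sides. The list consists of separations of the resulting graph, and by weak union it implies the pairwise Markov property. Hence the list can be imposed on every basic assignment, keeping the clique marginals of this graph, if and only if the graph is decomposable.

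## 5. The set of Markov extensions

### 5.1. A criterion of existence

**Definition 3** (Exchange family). A family $\mathcal F$ of nonempty subsets of $\mathbf X_N$ is an *exchange family* for $G$ if, for every saturated separation $(K,L,M)$ and all $A,B\in\mathcal F$:

- $A=A^{\downarrow K\cup M}\bowtie A^{\downarrow L\cup M}$;
- if $A^{\downarrow M}=B^{\downarrow M}$, then $A^{\downarrow K\cup M}\bowtie B^{\downarrow L\cup M}\in\mathcal F$.

The focal elements of a Markov assignment form an exchange family. The classical maximum entropy argument gives a converse.

**Proposition 9** (Existence). *If an exchange family $\mathcal F$ contains all focal elements of some common extension, then it contains all focal elements of some Markov extension.*

**Proof.** Among the common extensions concentrated on $\mathcal F$, let $m$ maximise the Shannon entropy $h(R)$. For a saturated separation $(K,L,M)$, put $m'=m^{\downarrow K\cup M}\triangleright m^{\downarrow L\cup M}$. This assignment is concentrated on $\mathcal F$. It is a common extension, because every clique lies in $K\cup M$ or in $L\cup M$.

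Condition (I1) holds for $m$ by Definition 3. Therefore

$$h(R)=h(R^{\downarrow K\cup M},R^{\downarrow L\cup M})\le h(R^{\downarrow K\cup M})+h(R^{\downarrow L\cup M})-h(R^{\downarrow M}),$$

with equality exactly when (I2) holds. The right-hand side is the entropy of $m'$, so maximality forces equality.

Any separation can be enlarged to a saturated one with the same $M$. The remaining independences thus follow from the semigraphoid axioms. $\square$

**Example:** A single $G$-join forms an exchange family. So Markov extensions exist on every graph for consistent systems in which each $m_C$ has one focal element.

The nonempty products of one-dimensional sets also form an exchange family. Suppose that all focal elements of a consistent system are such products, as they are for Bayesian assignments. Replacing each focal element of a common extension by the product of its one-dimensional projections keeps the clique marginals. Hence these systems, too, have Markov extensions on every graph.

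### 5.2. Universality

We now use many copies of the sets $T_{ab}$ to control what the two diagonals of the four-cycle reveal.

Let $I$ and $J$ be finite sets of *rows* and *columns*. A *rectangle* is a set $I'\times J'\subseteq I\times J$, and a *coupling* is a probability distribution on $I\times J$ with uniform marginals. Given two lists $\mathcal R_f,\mathcal R_g$ of rectangles, let $f(i,j)$ and $g(i,j)$ be the sets of members of the respective lists that contain the cell $(i,j)$.

Call a coupling *admissible* if the row and the column are conditionally independent given $f$, and also given $g$. Two facts are immediate:

- The support of an admissible coupling meets each level set of $f$ and of $g$ in a rectangle, possibly empty.
- A coupling is admissible if $f$ and $g$ are both injective on its support.

**Proposition 10** (Encoding of couplings). *Suppose that every row and every column contains a cell that appears in $\mathcal R_f$ as a one-cell rectangle. Then one can construct, in polynomial time, distinct joins $D_{ij}$ for the four-cycle and a consistent system with the following properties. Every coupling $\pi$ gives a common extension $m_\pi(D_{ij})=\pi(i,j)$, and the Markov extensions are exactly the $m_\pi$ with $\pi$ admissible.*

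**Proof.** The reflection $\sigma(x_1x_2x_3x_4)=x_2x_1x_4x_3$ preserves the edges $12$ and $34$. It interchanges the other two edges, and also the two diagonals.

Regard the members of the disjoint union of the two lists as *tags*. Let each frame consist of the pairs $(\rho,x)$, where $\rho$ is a tag and $x\in\{0,1\}$. For a cell $(i,j)$ and a tag $\rho=I'\times J'$, let $a$ and $b$ be the indicators of $i\in I'$ and $j\in J'$. Put $T_{ij}^\rho=T_{ab}$ for tags from $\mathcal R_f$, and $T_{ij}^\rho=\sigma(T_{ab})$ for tags from $\mathcal R_g$. Define

$$D_{ij}=\bigcup_\rho\bigl\{((\rho,x_1),\dots,(\rho,x_4)):x\in T_{ij}^\rho\bigr\}.$$

Each $D_{ij}$ is the join of its edge projections. The projections to $23$ and $14$ do not depend on the cell. The projection to $12$ depends only on $i$, and it determines $i$ because of the one-cell rectangles. The same holds for $34$ and $j$. Hence all $m_\pi$ have the same edge marginals, and we take these as our system.

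A focal element of a Markov extension has the edge projections of some $D_{ij}$. The four coordinates of any of its points therefore carry the same tag. Its part with a given tag is a typed set, or the reflection of one, and satisfies (I1) for both separations. By Proposition 2, the focal element equals $D_{ij}$. So every Markov extension is some $m_\pi$.

Every $m_\pi$ satisfies (I1), and it remains to examine (I2). By (2) and Proposition 2, the set $D_{ij}^{\downarrow13}$ and the value $f(i,j)$ determine each other. So do $D_{ij}^{\downarrow24}$ and $g(i,j)$. For a join $D$ we have

$$D^{\downarrow123}=D^{\downarrow12}\bowtie D^{\downarrow23}\bowtie D^{\downarrow13},$$

and similarly for the other triples. Thus the projections of $D_{ij}$ to $123$, $134$, $124$ and $234$ carry exactly the information $(i,f)$, $(j,f)$, $(i,g)$ and $(j,g)$, respectively. The two conditions (I2) therefore say that $\pi$ is admissible. $\square$

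Let $\Gamma$ be a finite simple graph whose vertex set $\Omega$ is divided into nonempty blocks $\Omega_1,\dots,\Omega_k$, with $k\ge1$. Put

$$P(\Gamma)=\Bigl\{t\in[0,1]^\Omega:\ \sum_{u\in\Omega_\ell}t_u=1\text{ for all }\ell,\quad t_ut_v=0\text{ for all edges }uv\text{ of }\Gamma\Bigr\}.$$

The next construction is in the spirit of matching problems with conflicting pairs of edges [5].

**Proposition 11** (Universality). *Fix a non-decomposable graph $G$. Given $\Gamma$ and its blocks, one can construct in polynomial time frames, a consistent system on $G$ with rational masses, and a common extension, such that the Markov extensions are the image of $P(\Gamma)$ under an injective affine map. All their focal elements are $G$-joins.*

*In particular, every compact polyhedron is homeomorphic to the set of Markov extensions of a consistent system on $G$ with suitable finite frames.*

**Proof.** By Proposition 5 it suffices to treat the four-cycle.

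**A.** *Rows and columns.* We build a bipartite graph on rows and columns, and call its edges *allowed cells*. For each block take a root row and a root column. Join them by internally disjoint paths with $2|\Omega|+3$ edges, one path for each vertex $u$ of the block. Different blocks use different rows and columns.

On the path of $u$, name the edges numbered $3,5,\dots,2|\Omega|+1$ as $c(u,v)$, $v\in\Omega$. All the cells $c(u,v)$ lie in distinct rows and distinct columns.

Add one more row $i_0$ and one more column $j_0$. The numbers of rows and columns are equal, say to $s$. Call $(i_0,j_0)$ the *corner*. The other cells of row $i_0$ and of column $j_0$ form the two *arms*. All remaining cells that are not allowed are *forbidden*.

Consider a coupling concentrated on the corner and the allowed cells. The corner has mass $1/s$. Along the path of $u$ the masses alternate, being $t_u/s$ on odd edges and $(1-t_u)/s$ on even edges, for some $t_u\in[0,1]$. The roots require $\sum_{u\in\Omega_\ell}t_u=1$ for each block. Conversely, every such $t$ defines a coupling $\pi_t$, and the map $t\mapsto\pi_t$ is affine and injective.

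**B.** *Rectangles.* Let $\mathcal R_f$ consist of the allowed cells and the arm cells, each as a one-cell rectangle. The assumption of Proposition 10 holds. The corner and the forbidden cells form one level set of $f$, and all other level sets are single cells.

For each edge $uv$ of $\Gamma$, put into $\mathcal R_g$ the $2\times2$ rectangle spanned by the *conflict pair* $\{c(u,v),c(v,u)\}$. Add a one-cell rectangle for every cell that lies neither in an arm nor in a conflict pair. The level sets of $g$ are the union of the arms, the conflict pairs, and single cells. Both lists have polynomial size.

**C.** *Admissible couplings.* Let $\pi$ be admissible. A rectangle that meets both arms contains the corner. So, by the condition for $g$, one arm has mass zero. The corner then has mass $1/s$, and both arms have mass zero.

A rectangle that contains the corner and a forbidden cell meets the arms. So, by the condition for $f$, all forbidden cells have mass zero. Thus $\pi=\pi_t$ for some $t$. A conflict pair is not a rectangle, whence $t_ut_v=0$ for every edge $uv$, and $t\in P(\Gamma)$.

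Conversely, if $t\in P(\Gamma)$, then $f$ and $g$ are injective on the support of $\pi_t$, so $\pi_t$ is admissible. Proposition 10 now gives the first assertion, with the uniform coupling providing a common extension.

For the last assertion, triangulate the polyhedron; the empty one is covered by Proposition 8. Take a single block whose vertices are the nonempty faces, and join two faces in $\Gamma$ when neither contains the other. Then $P(\Gamma)$ is the standard realisation of the barycentric subdivision. $\square$

### 5.3. Computational complexity

We assume that a system is given by lists of its frames, focal elements and rational masses.

**Proposition 12** (Hardness). *For every fixed non-decomposable graph $G$, it is NP-hard to decide whether a consistent system has a Markov extension, even when a common extension is supplied. If the focal elements of the Markov extension are required to be $G$-joins, the problem is NP-complete.*

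**Proof.** Given a formula in conjunctive normal form, let the vertices of $\Gamma$ be the occurrences of literals. Let the blocks be the clauses, and join occurrences of complementary literals.

A satisfying valuation yields a point of $P(\Gamma)$: choose one true literal in each clause. Conversely, the support of a point of $P(\Gamma)$ meets every clause and contains no complementary literals, so the formula is satisfiable. Proposition 11 therefore gives the hardness of both problems.

A $G$-join that is focal in a common extension is determined by choosing one listed focal element for each clique. For fixed $G$ there are polynomially many such candidates, each of polynomial size. Guess a subfamily of them and check Definition 3. Then check by linear programming that it carries a common extension. By Proposition 9, this places the second problem in NP. $\square$

## 6. Conclusions

The concept of conditional independence used in [8] is consistent with marginalisation on decomposable graphs and on no others. The restriction to decomposable models made there is thus necessary if every consistent system of clique marginals is to be represented by a Markov assignment. The obstruction is a pair of crossing separators. It has no counterpart for probability distributions or for relations, and it appears as soon as uncertainty and ignorance are combined on four binary variables. One can still impose (I1) for the whole graph together with (I2) for any chosen triangulation.

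Our negative results concern Definition 1 only, and two questions remain open. We do not know whether binary frames suffice for the pairwise counterexample when all chordless cycles have length at least five. Nor do we know whether the unrestricted problem of Proposition 12 belongs to NP, since the focal elements of a Markov assignment need not be $G$-joins.
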